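# A SHORT PROOF OF THE NORTH POLE FORMULAS FOR RANDOM ORTHOGONAL MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract*

Apply one Haar distributed $p\times p$ orthogonal matrix $\Gamma$, $p\ge3$, several times to a fixed unit vector $x_0$, the "north pole". The first image is uniform on the sphere, but the next two are not. Eaton and Muirhead expressed the exact distributions of $U_2=x_0'\Gamma^2x_0$ and $U_3=x_0'\Gamma^3x_0$ through independent random variables, using a decomposition of the Haar distribution. We give a short self-contained proof of both formulas, with no decomposition or canonical form of $\Gamma$. The independent variables appear directly as cosines of angles, and their laws follow from right invariance. The same argument treats the powers $k\le p$ and gives the normal limit as $p\to\infty$ with $k$ fixed.

## 1. Introduction

Simulations of Marzetta, Hassibi and Hochwald (2002) showed that the square and the cube of a random orthogonal matrix do not spread a given point evenly over the sphere. Eaton and Muirhead (2009) called this the north pole problem and found the exact distributions involved. This paper gives a simpler proof of their result.

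Let $\Gamma$ be Haar distributed on the group ${\cal O}_p$ of $p\times p$ orthogonal matrices. Write ${\cal L}(\cdot)$ for a probability law and a prime for a transpose. The only property of the Haar distribution that we use is
$${\cal L}(\Gamma g)={\cal L}(\Gamma),\qquad g\in{\cal O}_p.\tag{1.1}$$
Fix any unit vector $x_0\in R^p$ and put $U_k=x_0'\Gamma^kx_0$.

Let $F_m$ be the law of the cosine of the angle between a fixed direction and a uniformly distributed direction in $R^m$. For $m\ge2$ it has the density
$$f(t|m)\propto(1-t^2)^{(m-3)/2},\qquad |t|<1.$$
The law $F_1$, which is needed when $p=3$, puts mass $\frac12$ at each of $\pm1$. The following statement comprises Theorems 1.1 and 3.4 of Eaton and Muirhead (2009).

**Theorem 1.1:** Let $p\ge3$. There are independent random variables $\xi_1,\xi_2,\xi_3$, with laws $F_p,F_{p-1},F_{p-2}$, such that almost surely $U_1=\xi_1$,
$$U_2=\xi_1^2+(1-\xi_1^2)\xi_2,\tag{1.2}$$
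and
$$U_3=\xi_1^3+2\xi_1(1-\xi_1^2)\xi_2+(1-\xi_1^2)\bigl[-\xi_1\xi_2^2+(1-\xi_2^2)\xi_3\bigr].\tag{1.3}$$

The idea is to take one step backward from the pole and write
$$U_k=(\Gamma^{-1}x_0)'(\Gamma^{k-1}x_0).$$
If $g$ fixes $x_0,\Gamma x_0,\dots,\Gamma^{k-2}x_0$, then replacing $\Gamma$ by $\Gamma g$ rotates the first factor and leaves the second where it is. Section 2 turns this observation into the law of an angle. Section 3 obtains (1.2) and (1.3) by projecting onto a line and onto a plane.

The earlier arguments known to us all begin by describing the law of the whole matrix. The original proof rests on the conditional laws of the blocks of $\Gamma$, which Eaton and Muirhead (2008) derive from a general construction of invariant conditional distributions.

The closest alternative comes from Killip and Nenciu (2004, Propositions 3.3 and 3.5), whose result is stated for ${\cal O}_p$ by Killip and Kozhan (2017, Proposition 4.4). They generate the matrix column by column and reduce it to Hessenberg form by successive Householder conjugations, tracking the law of the remaining columns. An explicit parametrization of that form then shows that its parameters, the Verblunsky coefficients, are independent. These are the $\xi_i$, and Theorem 1.1 can be deduced by squaring and cubing the reduced matrix. Simon (2007, Section 11) reworks their proof using a factorization of Hessenberg matrices and a coset decomposition of Haar measure. For $k=2$, Schröder and Timme (2019) give a geometric argument based on factoring a random rotation into two rotations.

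The proof below omits this structural stage altogether. It chooses no basis, factors no matrix, and uses no Haar distribution on a smaller group. Its ingredients do have precedents. Conditioning on successive matrix-vector products is a technique of Bolthausen (2014), used for Haar matrices by Rangan, Schniter and Fletcher (2019) and Lu (2021). Lemma 2.1 is a bare form of that principle, and we prove it directly. Treating a partial correlation as the cosine of an angle between residuals goes back to Fisher (1924). The projections in Section 3 are those behind the recursion of Levinson (1947) and Durbin (1960).

## 2. An Invariance Lemma

Put $x_j=\Gamma^jx_0$ and $v=\Gamma'x_0$. Since $\Gamma$ is orthogonal, these are unit vectors and
$$x_i'x_j=U_{|i-j|},\qquad v'x_j=U_{j+1},\qquad i,j\ge0.\tag{2.1}$$
As usual, statements about conditional laws are meant for almost every value of the conditioning variables. For $k=1$ the list $x_0,\dots,x_{k-2}$ is empty.

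**Lemma 2.1:** Let $k\ge1$. Given $x_0,\dots,x_{k-1}$, the matrices $\Gamma g$ and $\Gamma$ have the same conditional law for every $g\in{\cal O}_p$ that fixes each of $x_0,\dots,x_{k-2}$.

**Proof:** For $k=1$ this is (1.1). Assume it for $k$, and work conditionally on $x_0,\dots,x_{k-1}$, so that these vectors are constants. If $g$ fixes all of them, then $\Gamma g$ has the same law as $\Gamma$, and $(\Gamma g)x_{k-1}=\Gamma x_{k-1}=x_k$. Hence
$${\cal L}(x_k,\Gamma g)={\cal L}(x_k,\Gamma),$$
so $\Gamma g$ and $\Gamma$ still have the same law after we condition on $x_k$ as well. One null set serves for a countable dense set of such $g$, and then for all of them by continuity. This is the assertion for $k+1$. ∎

Let $Q_k$ be the orthogonal projection onto $\{x_0,\dots,x_{k-2}\}^\perp$. Define two residuals and, when both are nonzero, the cosine of the angle between them:
$$r_k=Q_kx_{k-1},\qquad s_k=Q_kv,\qquad \xi_k=\frac{s_k'r_k}{\|s_k\|\,\|r_k\|}.\tag{2.2}$$

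**Lemma 2.2:** Suppose that $r_1,\dots,r_k$ and $s_k$ are almost surely nonzero. Then $\xi_k$ has law $F_{p+1-k}$ and is independent of $(x_0,\dots,x_{k-1})$.

**Proof:** Condition on $x_0,\dots,x_{k-1}$. These vectors are linearly independent by hypothesis, so the range of $Q_k$ is a fixed space of dimension $p+1-k$, and $r_k$ is a fixed nonzero vector in it. The matrices $g$ of Lemma 2.1 give all orthogonal transformations of this space, and replacing $\Gamma$ by $\Gamma g$ changes $s_k=Q_k\Gamma'x_0$ into $g's_k$. The direction of $s_k$ is therefore uniform in this space. Thus the conditional law of $\xi_k$ is $F_{p+1-k}$, whatever the conditioning values. ∎

## 3. The North Pole Formulas

It remains to write out (2.2) for $k=1,2,3$. All inner products are read from (2.1).

**Proof of Theorem 1.1:** For $k=1$ we have $r_1=x_0$ and $s_1=v$, so $\xi_1=U_1$. By Lemma 2.2 it has law $F_p$. In particular, $|\xi_1|<1$ almost surely.

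For $k=2$ the residuals are $r_2=x_1-\xi_1x_0$ and $s_2=v-\xi_1x_0$. Each has squared length $1-\xi_1^2>0$, and their inner product is $U_2-\xi_1^2$. So (2.2) is exactly (1.2). By Lemma 2.2, $\xi_2$ has law $F_{p-1}$ and is independent of $x_1$, hence of $\xi_1$. Since $p\ge3$, we have $|\xi_2|<1$ almost surely.

For $k=3$ put $c=\xi_1(1-\xi_2)$, so that
$$U_1=c+\xi_1\xi_2,\qquad U_2=\xi_2+c\,\xi_1.$$
These two equations say that the vectors
$$r_3=x_2-\xi_2x_0-c\,x_1,\qquad s_3=v-c\,x_0-\xi_2x_1$$
are orthogonal to $x_0$ and $x_1$, so they are indeed the residuals. Their squared lengths $x_2'r_3$ and $v's_3$ both equal
$$1-cU_1-\xi_2U_2=(1-\xi_1^2)(1-\xi_2^2)>0,$$
and their inner product is $v'r_3=U_3-\xi_2U_1-cU_2$. So (2.2) reads
$$U_3=\xi_1\xi_2+\xi_1(1-\xi_2)U_2+(1-\xi_1^2)(1-\xi_2^2)\xi_3,\tag{3.1}$$
and substituting (1.2) gives (1.3). By Lemma 2.2, $\xi_3$ has law $F_{p-2}$ and is independent of $(x_1,x_2)$. That pair determines $(U_1,U_2)$, and hence $(\xi_1,\xi_2)$ by (1.2). Thus $\xi_1,\xi_2,\xi_3$ are mutually independent. ∎

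The proof of Theorem 1.1 is now complete. We add that higher powers need no further idea. The next result is the independence theorem of Killip, Nenciu and Kozhan cited in Section 1, written in terms of the $U_k$.

**Theorem 3.1:** The variables $\xi_1,\dots,\xi_p$ of (2.2) are almost surely defined and are independent, and $\xi_k$ has law $F_{p+1-k}$. For $1\le k\le p$, almost surely,
$$U_k=u'T^{-1}\tilde u+\xi_k\prod_{i<k}(1-\xi_i^2),\tag{3.2}$$
where $u=(U_1,\dots,U_{k-1})'$, $\tilde u=(U_{k-1},\dots,U_1)'$ and $T=(U_{|i-j|})_{i,j=1}^{k-1}$. For $k=1$ the first term is zero.

**Proof:** Suppose inductively that $\|r_j\|^2=\prod_{i<j}(1-\xi_i^2)>0$ almost surely for all $j\le k$. This holds for $k=1$. The Gram matrix $T$ of $x_0,\dots,x_{k-2}$ is then invertible. The inner products of these vectors with $v$ form $u$, and those with $x_{k-1}$ form $\tilde u$. Reversing the order of both rows and columns leaves $T$ unchanged, so
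$$\|s_k\|^2=1-u'T^{-1}u=1-\tilde u'T^{-1}\tilde u=\|r_k\|^2,\qquad s_k'r_k=U_k-u'T^{-1}\tilde u.$$
This gives (3.2) and shows that $\xi_k$ is a function of $x_0,\dots,x_k$. Lemma 2.2 gives the law of $\xi_k$ and its independence from $(x_0,\dots,x_{k-1})$, hence from $(\xi_1,\dots,\xi_{k-1})$.

To continue the induction, note that $\|r_{k+1}\|$ is the distance from $x_k$ to the span of $x_0,\dots,x_{k-1}$. Applying $\Gamma'$ shows that it equals the distance from $x_{k-1}$ to the span of $v,x_0,\dots,x_{k-2}$. This is the distance from $r_k$ to the line spanned by $s_k$. Hence $\|r_{k+1}\|^2=\|r_k\|^2(1-\xi_k^2)$, which is almost surely positive when $k<p$. ∎

Eaton and Muirhead (2009) conjectured that $\sqrt p\,U_k$ is asymptotically standard normal for each fixed $k$. This follows quickly from (3.2). We claim no priority for the limit itself: see Krishnapur (2009) for the unitary group and Forrester (2010) for the orthogonal analogue.

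**Corollary 3.2:** For fixed $k$, ${\cal L}\bigl(\sqrt p\,(U_1,\dots,U_k)\bigr)\to N(0,I_k)$ as $p\to\infty$.

**Proof:** $F_m$ is the law of $Z_1/(Z_1^2+\dots+Z_m^2)^{1/2}$ for independent standard normal $Z_i$. By independence and the law of large numbers, $\sqrt p\,(\xi_1,\dots,\xi_k)$ has the stated limit. It is therefore enough to show that $U_j-\xi_j=O_P(p^{-1})$ for each $j\le k$. We have $U_1=\xi_1$. If the bound holds for all indices below $j$, then in formula (3.2) for $U_j$ we have $\|u\|=\|\tilde u\|=O_P(p^{-1/2})$, $T\to I$ in probability, and $\prod_{i<j}(1-\xi_i^2)=1+O_P(p^{-1})$. The bound for $j$ follows. ∎
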